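# Peak Response of Linear Systems under a Monotone Parameter Sweep: Exponential Bounds and Application to Scheduled Reference Governors

Claude

*Autonomous unpublished manuscript*

## Abstract

A reference governor trained at constant operating conditions may be used while a parameter, such as vehicle speed, rises or falls. This paper determines how much of its safety guarantee survives for linear plants. We consider state matrices of order $n$ that are polynomials of degree at most $k$ in one parameter. At each fixed parameter value the matrix is Hurwitz and its peak transient gain is at most $L$. We prove that every monotone parameter sweep has peak gain at most $\exp(252\,kn^{5/2}L)$, with no bound assumed on the sweep rate, the decay rate or the matrix entries. Conversely, gain $\exp(kn^2L/5000)$ occurs whenever $L\ge2$ and either $n,k\ge2$, or $n\ge20$ and $k\ge1$. The exponent is therefore sharp in $k$ and $L$, and determined within a factor $O(\sqrt n)$. In this range, the scheduled learning reference governor must tighten its admissibility test exponentially in $kL$ to be safe for the whole class, and such a tightening suffices.

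## 1 Introduction

Vehicles and other constrained systems must remain safe while their operating conditions change. A reference governor enforces constraints by filtering the commands sent to a stabilized loop [2]. It accepts a new reference only if holding that reference is predicted to be safe.

The learning reference governor (LRG) of Liu, Li, Kolmanovsky, Rizzo and Girard [1] makes this prediction from measured peak responses and a known Hölder constant of the peak. It uses no decay rate. For a linear plant, Lemma 2 of [1] obtains the constant from $\sup_t\|e^{tA}\|$. The safety theory of [1] concerns time-invariant plants. Section 5.4 of that paper then schedules the learned peak on vehicle speed and reports safe simulations of an accelerating and a decelerating fuel truck. We ask how far the theory can be extended to such a maneuver: what do peak bounds at constant parameter values imply about one monotone parameter change?

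Stability at each parameter value does not imply stability under parameter variation [3]. Positive results limit the rate of variation [4], [5], or the total variation [6], in relation to a decay rate. Their bounds deteriorate without limit as the decay rate tends to zero. The quantity we need is the constant in Kato's definition of a stable family of generators [7].

For a single matrix, Kreiss's theorem [8] converts a peak bound into a quadratic Lyapunov function whose conditioning is independent of the decay rate. The sharp constant in this conversion was recently found in [9]. That statement does not control how the Lyapunov function varies with a parameter. We know of no earlier bound for a sweep in terms of order, degree and constant-parameter peak alone.

This paper makes three contributions.

1. For the linear plants described in the abstract, we prove the upper bound $\exp(252\,kn^{5/2}L)$ using an explicit nonquadratic Lyapunov norm.
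2. We construct plants with gain $\exp(kn^2L/5000)$ in the range stated there. The exponent is at least quadratic in the order even for affine parameter dependence.
3. For a constraint on the tracking error, we determine the safe tightening of the scheduled LRG test in terms of the worst sweep gain, within a factor $L$.

Several ingredients are classical. Our planar example combines a rotating matrix, as in [3], with the geometric amplification of non-Hermitian adiabatic theory [11]. Lengths of rational curves enter Spijker's sharp form of Kreiss's theorem [10]. The last step of Lemma 1 adapts an argument from Peller's theory of nuclear Hankel operators [12]. The two Appendix lemmas follow known factorization methods [13], [14].

Section 2 states the problem and Section 3 proves the bounds. Section 4 applies them to the governor, Section 5 evaluates a slow sweep in closed form, and Section 6 concludes.

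Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1$ is the nuclear norm, that is, the sum of the singular values. A hat denotes the Laplace transform.

## 2 Problem Formulation

Consider the stabilized plant

$$\dot x=A(p(t))(x-b\nu),\qquad y=x-b\nu,\tag{1}$$

where $x\in\mathbb R^n$, $\|b\|=1$, and $\nu\in[-1,1]$ is the reference. The constraint is $\|y(t)\|\le1$. Neither the equilibrium nor its distance to the constraint boundary depends on $p$, so any loss of safety is caused by transients. We assume the following.

*(B1)* The entries of $A(p)$ are real polynomials of degree at most $k$.

*(B2)* For each $p\in[0,1]$, $A(p)$ is Hurwitz and $\|e^{tA(p)}\|\le L$ for all $t\ge0$.

*(B3)* The function $p:[0,\infty)\to[0,1]$ is monotone. We call it a *sweep*. It may have jumps.

At a fixed $p$, the peak function of [1] is

$$D_p(\nu,\delta\nu,\delta x)=\sup_{t\ge0}\big\|e^{tA(p)}(\delta x-b\,\delta\nu)\big\|.\tag{2}$$

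The bound in (B2) says exactly that $D_p$ is $L$-Lipschitz for the norm $|\nu|+|\delta\nu|+\|\delta x\|$. This is assumption (A4) of [1] with $\beta=1$.

Let $\Phi(t,t_0)$ be the transition matrix of $\dot y=A(p(t))y$. The object of study is

$$M(n,k,L)=\sup\|\Phi(t,t_0)\|,$$

where the supremum covers all $t\ge t_0\ge0$ and all plants and sweeps satisfying (B1)–(B3).

## 3 Peak Response under a Sweep

### 3.1 A Lyapunov Norm

For a Hurwitz matrix $A$ and a vector $x$, define

$$G=\int_0^\infty e^{tA}e^{tA^*}dt,\qquad G_x=\int_0^\infty e^{tA}xx^*e^{tA^*}dt,$$

$$N_A(x)=\operatorname{tr}\Big[\big(G^{-1/2}G_xG^{-1/2}\big)^{1/2}\Big].\tag{3}$$

Note that $N_{cA}=N_A$ for $c>0$.

**Lemma 1:** If $A$ is Hurwitz and $\|e^{tA}\|\le L$ for all $t\ge0$, then $N_A(e^{tA}x)\le N_A(x)$ for all $t\ge0$, and

$$\frac{\|x\|}{20\sqrt n\,L}\le N_A(x)\le n\|x\|.\tag{4}$$

**Proof:** Monotonicity and the upper bound follow from $G_{e^{tA}x}\preceq G_x\preceq\|x\|^2G$. For the lower bound, let $\|x\|=1$ and put

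$$c(t)=G^{-1}e^{tA}x,\qquad g(t)=G^{-1}e^{tA}Gx,\qquad h(s)=x^*(sI-A)^{-1}.$$

The equation $AG+GA^*=-I$ gives $A^*G^{-1}+G^{-1}A=-G^{-2}$. Consequently,

$$\int_0^\infty e^{tA^*}G^{-2}e^{tA}dt=G^{-1},\qquad\int_0^\infty g^*c\,dt=1.\tag{5}$$

With $R=(i\omega I-A)^{-1}$, the same two Lyapunov equations give

$$RR^*=RG+GR^*=GR^*G^{-2}RG.$$

Thus $\|\hat g(i\omega)\|=\|h(i\omega)\|$ for real $\omega$.

We first bound $\hat g$ in the right half-plane. Fix $s_0=\sigma+i\omega_0$ with $\sigma>0$, and for $a\ge0$ let

$$d\mu=\frac{\sigma\,d\omega}{\pi(\sigma^2+(\omega-\omega_0)^2)},\qquad J(a)=\int\ln\|h(a+i\omega)\|\,d\mu.$$

For every $z\in\mathbb C$, Poisson's formula gives

$$\int\ln|a+i\omega-z|\,d\mu=\ln\big|\sigma+|a-\operatorname{Re}z|+i(\omega_0-\operatorname{Im}z)\big|,$$

which is $(1/\sigma)$-Lipschitz in $a$. For almost every unit $v\in\mathbb C^n$, $h(s)v$ is a nonzero ratio of polynomials of degree at most $n$. Its logarithmic integral is therefore $(2n/\sigma)$-Lipschitz in $a$. The average of $\ln|hv|$ over the unit sphere equals $\ln\|h\|$ plus a constant, so

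$$J(0)\le J(a)+2na/\sigma.$$

For $a>0$, Jensen's inequality and Plancherel's identity yield

$$e^{2J(a)}\le\frac1{\pi\sigma}\int\|h(a+i\omega)\|^2d\omega=\frac2\sigma\int_0^\infty e^{-2at}\|x^*e^{tA}\|^2dt\le\frac{L^2}{a\sigma}.$$

Since $\hat g$ is bounded and analytic in the right half-plane, $\ln\|\hat g(s_0)\|\le J(0)$. Taking $a=\sigma/(4n)$ gives

$$\sigma\|\hat g(\sigma+i\omega_0)\|\le2\sqrt{en}\,L.\tag{6}$$

Next, take the singular value decomposition

$$G^{-1/2}e^{tA}x=\sum_j\lambda_ju_j\phi_j(t),$$

where the $u_j$ are unit vectors, the $\phi_j$ have unit norm in $L^2(0,\infty)$, and $\sum_j\lambda_j=N_A(x)$. By (5), the functions $\psi_j(r)=G^{-1}e^{rA}G^{1/2}u_j$ also have unit $L^2$ norm. Moreover,

$$c(t+r)=\sum_j\lambda_j\phi_j(t)\psi_j(r).$$

Multiplying by $t\,r\,e^{-s(t+r)}$ and integrating in $t$ and $r$, we obtain

$$w(s):=\int_0^\infty t^3e^{-st}c(t)\,dt=6\sum_j\lambda_j\hat\phi_j'(s)\hat\psi_j'(s).$$

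Let $\iint$ denote the area integral over $s=\sigma+i\omega$, $\sigma>0$. Plancherel's identity gives $\iint\sigma|\hat\phi_j'|^2=\iint\sigma\|\hat\psi_j'\|^2=\pi/2$. Hence $\iint\sigma\|w\|\le3\pi N_A(x)$ by the Cauchy–Schwarz inequality. Using Plancherel's identity again, together with (5) and (6),

$$\frac\pi2=\frac\pi2\int_0^\infty g^*c\,dt=\iint\sigma^2\hat g^*w\le6\pi\sqrt{en}\,L\,N_A(x).$$

Since $12\sqrt e<20$, this proves (4). ∎

### 3.2 Amplifying Plants

Fix $L\ge2$ and temporarily allow complex matrices. We say that a continuous Hurwitz family $A(p)$, $p\in[0,1]$, *has exponent* $\Gamma$ if $\sup_{p,t}\|e^{tA(p)}\|<L$ and some product

$$e^{t_NA(p_N)}\cdots e^{t_0A(p_0)},\qquad p_0\le\dots\le p_N,\quad t_j>0,\tag{7}$$

has spectral radius greater than $e^\Gamma$. Such a product is the transition matrix of a sweep.

This property survives sufficiently small uniform perturbations of $A$. Indeed, by compactness all nearby families satisfy a common exponential decay estimate, so only bounded time intervals matter.

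**Lemma 2:** There is a real $2\times2$ family of degree two with exponent $L$.

**Proof:** Put $\ell=2L/3$, $\zeta=2p-1$ and $\theta=\arctan\zeta$. Let

$$v_\theta=(\cos\theta,\sin\theta)^\top,\qquad w_\theta=(-\sin\theta,\cos\theta)^\top,\qquad\Pi_\theta=v_\theta(v_\theta-\ell w_\theta)^\top.$$

The matrix $\Pi_\theta$ is a projection of norm $\sqrt{1+\ell^2}<L$. For $\epsilon>0$, define

$$A(p)=-(1+\zeta^2)(I-\Pi_\theta)-\epsilon I=\begin{bmatrix}\ell\zeta-\zeta^2&\zeta-\ell\\ \zeta+\ell\zeta^2&-1-\ell\zeta\end{bmatrix}-\epsilon I.\tag{8}$$

Then

$$e^{tA(p)}=e^{-\epsilon t}\big[\Pi_\theta+e^{-(1+\zeta^2)t}(I-\Pi_\theta)\big].\tag{9}$$

The bracket is a convex combination of $I$ and $\Pi_\theta$, which proves stability and the peak bound.

Take $\theta_j=-\pi/4+j\pi/(2N)$. Since

$$(v_\theta-\ell w_\theta)^\top v_{\theta'}=\cos(\theta-\theta')+\ell\sin(\theta-\theta'),$$

the rank-one matrix $\Pi_{\theta_N}\cdots\Pi_{\theta_0}$ has spectral radius

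$$\ell\Big(\cos\frac\pi{2N}+\ell\sin\frac\pi{2N}\Big)^N\longrightarrow\ell e^{\pi\ell/2}>e^L.$$

Choose $N$ large, then the $t_j$ large, and finally $\epsilon$ small. ∎

The amplification can be repeated within one sweep. Let $q_j(p)=(1+T_j(2p-1))/2$, where $T_j$ is the Chebyshev polynomial of degree $j$. It maps $[0,1]$ into itself and increases from 0 to 1 on $\lceil j/2\rceil$ disjoint intervals. Repeating (7) on each interval shows that

$$A\text{ has exponent }\Gamma\ge0\quad\Longrightarrow\quad A\circ q_j\text{ has exponent }j\Gamma/2.\tag{10}$$

The next lemma exchanges degree for order, using the standard decoupling of fast and slow states [15].

**Lemma 3:** Suppose a family of order $d\ge2$ and degree at most $m$ has exponent $\Gamma$, and only its leading $2\times2$ block depends on $p$. Then some family of the form

$$A_0-i\mu p\operatorname{diag}(0_d,I_{2m}),\qquad\mu>0,$$

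has exponent $\Gamma$.

**Proof:** Divide the leading block by $\prod_{j=1}^m(1+ip/a_j)$, where the $a_j$ are distinct positive numbers. If they are large, the perturbation is small and the exponent is preserved. By partial fractions, the perturbed family equals

$$A_{11}+A_{12}F(p)^{-1}A_{21},\qquad F(p)=\operatorname{diag}\big((a_j+ip)I_2\big)_{j=1}^m,\tag{11}$$

with constant matrices $A_{11},A_{12},A_{21}$. The family

$$\mathcal A_\epsilon(p)=\begin{bmatrix}A_{11}&A_{12}/\epsilon\\A_{21}/\epsilon&-F(p)/\epsilon^2\end{bmatrix}$$

has the required form. For small $\epsilon$, the implicit function theorem solves

$$A_{21}-FX=\epsilon^2X(A_{11}+A_{12}X),\qquad A_{12}+YF=\epsilon^2(YA_{21}Y-A_{11}Y),$$

with $X\to F^{-1}A_{21}$ and $Y\to-A_{12}F^{-1}$ uniformly in $p$ as $\epsilon\to0$. These equations say that

$$\mathcal A_\epsilon S=S\operatorname{diag}\big(A_{11}+A_{12}X,\ A_{21}Y-F/\epsilon^2\big),\qquad S=\begin{bmatrix}I&\epsilon Y\\ \epsilon X&I\end{bmatrix}.$$

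Uniformly in $p$, $S$ tends to $I$ and the first diagonal block tends to (11). The Hermitian part of the second block is at most $-c\epsilon^{-2}I$ for some $c>0$. Thus $\mathcal A_\epsilon$ is Hurwitz with peak below $L$ for small $\epsilon$. Its product (7) tends to $\operatorname{diag}(\Psi,0)$, where $\Psi$ is the corresponding product for (11). Continuity of the spectral radius finishes the proof. ∎

### 3.3 Theoretical Properties

For the upper bound, we express (3) through a subspace that depends algebraically on the parameter. The distance this subspace can travel is limited by its degree.

**Proposition 1:** For all $n,k\ge1$ and $L\ge1$,

$$M(n,k,L)\le\exp\big(252\,kn^{5/2}L\big).$$

**Proof:** The case $n=1$ is immediate, so let $n\ge2$. Set

$$\tilde A(u)=(1+u^2)^kA\Big(\frac12+\frac u{1+u^2}\Big).$$

This polynomial has degree at most $2k$ and is Hurwitz with peak at most $L$ for every real $u$. As $u$ increases through $[-1,1]$, the argument $p$ of $A$ increases through $[0,1]$. Write $N_u=N_{\tilde A(u)}=N_{A(p)}$.

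Lemma 4 in the Appendix provides a matrix polynomial $Z(u)$ of degree at most $2k$. For real $u$, it has the same characteristic polynomial $\chi$ as $\tilde A(u)$, and $Z+Z^*=-ff^*$ for some vector $f$. Equip $\mathbb C^{n\times n}$ with the Frobenius norm and define

$$\mathcal I(u)=\{X:X\tilde A(u)=Z(u)X\}.$$

We claim that $\dim\mathcal I(u)=n$, and that $N_u(x)$ is the nuclear norm of the map $X\mapsto Xx$ restricted to $\mathcal I(u)$.

Indeed, $\int_0^\infty|f^*e^{tZ}\xi|^2dt=\|\xi\|^2$. Hence $\xi\mapsto f^*e^{tZ}\xi$ is an isometry onto the $n$-dimensional solution space of $\chi(d/dt)\phi=0$. For each row vector $\eta$, the entries of $\eta e^{t\tilde A}$ lie in this space. There is therefore a unique matrix $X_\eta$ with

$$f^*e^{tZ}X_\eta=\eta e^{t\tilde A}\qquad(t\ge0).$$

Differentiation and injectivity of the isometry show that $X_\eta\in\mathcal I(u)$. Conversely, each $X\in\mathcal I(u)$ equals $X_\eta$ with $\eta=f^*X$. With the Gramians of $\tilde A(u)$,

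$$\|X_\eta\|_F^2=\eta G\eta^*,\qquad\|X_\eta x\|^2=\eta G_x\eta^*.$$

The squared singular values of the restricted map are thus the eigenvalues of $G^{-1/2}G_xG^{-1/2}$. This proves the claim.

The orthogonal complement of $\mathcal I(u)$ is the range of $X\mapsto X\tilde A(u)^*-Z(u)^*X$. For real $u$, this map is a matrix polynomial of degree at most $2k$ and constant rank $n^2-n$. Apply Lemma 5 to $n^2-n$ of its columns that are independent at some real point. We obtain a fixed subspace $\mathcal I_0$ and smooth unitary maps $U(u)$ such that

$$\mathcal I(u)=U(u)\mathcal I_0,\qquad\int_{\mathbb R}\|U'(u)\|_1du\le4\pi kn(n-1).\tag{12}$$

The subspace identity extends to the finitely many exceptional points of Lemma 5 by continuity and constant dimension.

The map $X\mapsto Xx$ has operator norm $\|x\|$ on $\mathbb C^{n\times n}$. The claim therefore gives

$$|N_u(x)-N_{u'}(x)|\le\|x\|\,\|U(u)-U(u')\|_1.$$

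Combining this with (4), for $x\ne0$ and almost every $u$,

$$|\partial_u\ln N_u(x)|\le20\sqrt n\,L\,\|U'(u)\|_1.\tag{13}$$

Consider a sweep taking finitely many values. Between its jumps, $N_u(y(t))$ does not increase. At the jumps, (13) applies on intervals whose interiors are disjoint by monotonicity. Equations (4) and (12) give

$$\|\Phi(t,t_0)\|\le20n^{3/2}L\exp\big(80\pi kn^{3/2}(n-1)L\big)\le\exp\big(80\pi kn^{5/2}L\big).$$

Every sweep is a uniform limit of such sweeps, and the transition matrices converge for fixed $t,t_0$. Finally, $80\pi<252$. ∎

One application of Lemma 3 gives an exponent proportional to the order. To obtain its square, we use a change of phase that allows the lemma to be applied twice.

**Proposition 2:** Let $L\ge2$. If $n,k\ge2$, or if $n\ge20$ and $k\ge1$, then

$$M(n,k,L)\ge\exp\big(kn^2L/5000\big).$$

**Proof:** Suppose first that $n\ge20$. Let $m=\lfloor(n-4)/16\rfloor$, so that $m\ge n/35$. Compose the family of Lemma 2 with $q_m$. By (10), the result has order two, degree at most $2m$ and exponent $mL/2$. Lemma 3 converts it into a family

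$$A_0-i\mu p\operatorname{diag}(0_2,I_{4m})$$

with the same exponent.

Adding $i\mu pI$ multiplies every matrix exponential by a scalar of modulus one. Therefore

$$A_0+i\mu p\operatorname{diag}(I_2,0_{4m})$$

also has exponent $mL/2$. The parameter is now confined to the leading $2\times2$ block again.

Compose this family with $q_{2m}$ and apply Lemma 3 once more. The result is affine, has order $2+8m$, and has exponent $m^2L/2$. Composing with $q_k$ gives degree at most $k$ and exponent $km^2L/4\ge kn^2L/4900$.

Separating real and imaginary parts preserves norms, stability and spectral radii. It gives a real family of order $4+16m\le n$, which we pad with a block $-I$.

If $2\le n<20$ and $k\ge2$, compose the family of Lemma 2 with $q_{\lfloor k/2\rfloor}$ and pad in the same way. This family has exponent $kL/6\ge kn^2L/5000$. ∎

In particular, $\ln M(n,k,L)=\Theta(kL)$ for each fixed $n\ge2$, uniformly over $k,L\ge2$. The degree bound in (B1) cannot be dropped, even in the plane. Monotonicity cannot be dropped either, since repeating (7) periodically makes (8) unstable.

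## 4 Application to the Scheduled Reference Governor

At each sample time, the LRG moves the reference toward the command $r\in[-1,1]$ according to

$$\nu^+=\nu+\kappa(r-\nu).\tag{14}$$

We introduce a tightening factor $\gamma\in(0,1]$. The governor chooses the largest $\kappa\in[0,1]$ satisfying

$$\overline D_{p(t)}\big(\nu,\kappa(r-\nu),x-b\nu\big)\le\gamma,\tag{15}$$

and holds the reference if there is none. The test in [1] corresponds to $\gamma=1$. We allow any estimate that is continuous in its three arguments and satisfies

$$D_p\le\overline D_p\le L(|\delta\nu|+\|\delta x\|).$$

This includes the untrained estimate of [1], its valid improvements through learning, and exact knowledge of $D_p$. The plant starts at equilibrium, and the sample times tend to infinity.

**Corollary 1:** Consider (1) under (B1)–(B3), and let $M=M(n,k,L)$.

(i) If $\gamma\le1/M$, the constraint holds for every plant, sweep and command. An eventually constant command is reached in finite time.

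(ii) If $\gamma>L/M$, some plant, sweep and constant command cause a violation for every allowed estimate. The command passes (15), from rest, at every parameter value.

Thus $\gamma\le\exp(-252\,kn^{5/2}L)$ is sufficient for safety over the class. In the range of Proposition 2, $\gamma\le L\exp(-kn^2L/5000)$ is necessary.

**Proof:** (i) Before the first reference change, $y=0$. Immediately after each change, (2) and (15) give $\|y\|\le\gamma$. Until the next change, $\|y\|\le M\gamma\le1$.

Suppose an eventually constant command is never reached. By (14), $\nu$ is eventually monotone, so its increments are absolutely summable. The matrix $A(p(t))$ converges to a Hurwitz matrix, so $\Phi(t,t_0)\to0$ for every $t_0$. Since $\|\Phi\|\le M$, superposition and dominated convergence give $y(t)\to0$. Eventually every increment of size at most $\gamma/(2L)$ passes (15). The governor then either reaches the command or moves by at least this amount at every sample, a contradiction.

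(ii) Choose a plant matrix and a sweep with $\|\Phi(t,0)\|>L/\gamma$ at some time $t$. Let $b$ be a unit vector attaining this norm. Start from $x=0$, $\nu=0$, and command $r=\gamma/L$ at time zero. Since $\overline D_p(0,r,0)\le\gamma$ for every $p$, the command is accepted in full. Equation (14) then keeps $\nu=r$, whatever $\kappa$ is. Hence $\|y(t)\|=r\|\Phi(t,0)b\|>1$. ∎

## 5 Results for a Slow Sweep

The planar example does not require fast parameter changes. In (8), take $\epsilon=\varrho^2$ with $\varrho>0$ small, and move $\theta$ from $-\pi/4$ to $\pi/4$ according to $\dot\theta=\varrho(1+\zeta^2)$. Then $0<\dot p\le2\varrho$, and the maneuver lasts at most $\pi/(2\varrho)$.

Write $y=e^{-\epsilon t}(a_1v_\theta+a_2w_\theta)$ and $d\tau=(1+\zeta^2)dt$. With the reference held,

$$\frac d{d\tau}\begin{bmatrix}a_1\\a_2\end{bmatrix}=\begin{bmatrix}0&\varrho-\ell\\-\varrho&-1\end{bmatrix}\begin{bmatrix}a_1\\a_2\end{bmatrix},\qquad0\le\tau\le\frac\pi{2\varrho}.$$

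This matrix has an eigenvalue $\ell\varrho+O(\varrho^2)$. Along its eigenvector, the amplification tends to $e^{\pi\ell/2}=e^{\pi L/3}$ as $\varrho\to0$. For $L=10$, every constant-parameter peak gain is below 7, while the limiting sweep gain exceeds $35{,}000$.

The training experiments need not become longer as $\varrho\to0$. By (9), observing a constant-parameter response on $[0,T]$ underestimates its peak by at most $Le^{-T}\|y(0)\|$. On bounded sets of initial conditions, the horizon in assumption (A6) of [1] can therefore be chosen independently of $\varrho$. No positive limit on $|\dot p|$ based only on $L$, this horizon and its tolerance makes the untightened test safe for the whole class.

## 6 Conclusion

For linear plants with polynomial dependence on one parameter, constant-parameter peak bounds control every monotone sweep without any knowledge of damping. The loss is exponential in the degree times the peak bound, and this dependence is optimal in the range of Proposition 2. The safety guarantee of the LRG extends to this class at a corresponding cost in margin.

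These are worst-case statements. They do not contradict the time-invariant results of [1], nor do they show that its truck model is unsafe. The dependence of the exponent on the order lies between $n^2$ and $n^{5/2}$, and we have not closed this gap.

## Appendix

We use the matrix Fejér–Riesz theorem on the line [16]. It states that a matrix polynomial that is positive definite for all real $u$ equals $S(u)^*S(u)$ there, for a square matrix polynomial $S$ invertible whenever $\operatorname{Im}u\ge0$.

**Lemma 4:** Let $A(u)$ be a real matrix polynomial of degree at most $m$, Hurwitz for every real $u$. There is a matrix polynomial $Z(u)$ of degree at most $m$, with the same characteristic polynomial, such that $Z+Z^*=-ff^*$ for real $u$ and some polynomial vector $f$.

**Proof:** Let $C(u)$ be the companion matrix of the characteristic polynomial $\chi$, so that

$$\rho(s):=(sI-C)^{-1}e_n=(1,s,\dots,s^{n-1})^\top/\chi(s).$$

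For real $u$, let $H\succ0$ solve $CH+HC^\top=-e_ne_n^\top$, and set $\Theta(s)=1-e_n^\top H^{-1}\rho(s)$. The Lyapunov equation and $s\rho=C\rho+e_n$ give

$$(s+w)\rho(w)^\top H^{-1}\rho(s)=1-\Theta(s)\Theta(w).$$

Since $C+e_ne_n^\top H^{-1}=-HC^\top H^{-1}$, the matrix determinant lemma gives $\Theta(s)=(-1)^n\chi(-s)/\chi(s)$. Hence

$$\sum_{i,j}(H^{-1})_{ij}w^{i-1}s^{j-1}=\frac{\chi(s)\chi(w)-\chi(-s)\chi(-w)}{s+w}.$$

Thus $H^{-1}$, the Hermite matrix of $\chi$, is polynomial in $u$.

Factor $H^{-1}=S^*S$ as above, and put $Z=SCS^{-1}$ and $f=Se_n$. Then $Z+Z^*=-ff^*$ on the real line. The rational function $Z$ has no poles in the closed upper half-plane. The identity

$$Z(u)=-Z(\bar u)^*-f(u)f(\bar u)^*$$

excludes poles in the lower half-plane, so $Z$ is a polynomial.

As real $|u|\to\infty$, the eigenvalues of $Z$ and $\|f\|^2=-2\operatorname{tr}A$ are $O(|u|^m)$. In a Schur basis, the entries of $Z$ above the diagonal are those of $-ff^*$. Therefore $\|Z(u)\|=O(|u|^m)$, which proves the degree bound. ∎

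**Lemma 5:** Let $F(u)$ be a complex matrix polynomial of degree at most $m$ with $r$ columns, independent at some real point. There are a fixed subspace $\mathcal R$ and a rational matrix $U(u)$, unitary on the real line, such that $\operatorname{range}F(u)=U(u)\mathcal R$ for all but finitely many real $u$, and

$$\int_{\mathbb R}\|U'(u)\|_1du\le2\pi mr.$$

**Proof:** Put $\Delta(u)=\det(F(\bar u)^*F(u))$, a nonzero polynomial of degree at most $2mr$. We prove the bound $\pi\deg\Delta$ by induction on $\deg\Delta$.

On the real line, $\Delta$ is the sum of the squared moduli of the $r\times r$ minors of $F$. If $\Delta$ is constant, these minors are constant, so the range is constant and we take $U=I$.

Otherwise, choose a root $a$ and a unit vector $\xi$ with $F(\bar a)^*F(a)\xi=0$. Let $v=F(a)\xi$. If $v=0$, put $W=I$. If $v\ne0$, then $a$ is not real, and we put

$$W(u)=I+\Big(\frac{u-a}{u-\bar a}-1\Big)\frac{vv^*}{\|v\|^2}.$$

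In either case $W$ is unitary on the real line and $\int\|(W^{-1})'\|_1du\le2\pi$. Since $v^*F(\bar a)=0$, the matrix $WF$ is a polynomial. It also satisfies $(WF)(a)\xi=0$, so

$$F_1=WF\Big(I-\xi\xi^*+\frac{\xi\xi^*}{u-a}\Big)$$

is a polynomial. Its Gram determinant on the real line is $\Delta(u)/|u-a|^2$, whose degree is smaller by two. Apply the induction hypothesis to obtain $U_1$, and take $U=W^{-1}U_1$. ∎
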